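# The Threefold Way in the Bulk of Block Structured Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems with many agents and several variables per agent have block structured stability matrices, whose spectra take a great variety of shapes. We show that the fluctuations inside these shapes admit a short classification. We consider the Gaussian ensemble of Patil, Aguirre-López and Bouchaud at fixed block size, with arbitrary diagonal mean block and arbitrary, possibly degenerate, covariances. Its characteristic polynomial factorises into finitely many algebraic "layers". At every point off a real algebraic curve, the local eigenvalue process converges in law to a superposition of independent processes, one for each layer of positive density. Each follows one of three universal laws: Ginibre, complex symmetric or complex self-dual. The law is selected by a Frobenius–Schur sign, which need not come from a constant symmetry of the ensemble. We also prove a central limit theorem, with explicit variance, for smooth test functions supported off the curve. Both theorems extend to every polynomial in independent GOE, GUE and Ginibre matrices.

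## I. Introduction

May's stability criterion [1] made the complex eigenvalues of large random matrices a concern of ecology and economics. Patil, Aguirre-López and Bouchaud [2] adapted it to $N$ agents carrying $M$ variables each. Their stability matrix $\mathbb R$ is real and Gaussian, with

$$
\mathbb E\,\mathbb R_{ij}^{ab}=\delta_{ij}\mu_{ab},\qquad NM\operatorname{Cov}(\mathbb R_{ij}^{ab},\mathbb R_{kl}^{a'b'})=\Psi_{ab}^{a'b'}\delta_{ik}\delta_{jl}+\Upsilon_{ab}^{a'b'}\delta_{il}\delta_{jk}.\tag{1}
$$

They derived equations for the boundary of the spectrum and found a zoo of shapes. They also found unexplained solutions running through the interior, which they called inner boundaries. We ask how much of this variety survives at the scale of the eigenvalue spacing, and which properties of such systems are universal.

Much is known at the macroscopic scale. Eigenvalues are confined to a self-consistent pseudospectrum [3], and global laws for arbitrary polynomials were recently proved in [4, 5]. At the microscopic scale, Ginibre bulk statistics are known for independent entries [6–8], for deformed Ginibre matrices [9] and for certain Gaussian block band matrices [10]; see also [11] for polynomials of Wigner matrices. Hamazaki, Kawabata, Kura and Ueda [12] conjectured that generic non-Hermitian bulk statistics fall into three classes, called A, AI† and AII†. These have since been studied mainly on three Gaussian representatives [13]. Central limit theorems for non-analytic test functions are known for Ginibre matrices and for independent entries [14, 15].

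The ensemble (1) presents two further difficulties. Its covariance is typically degenerate in applications, so there is no independent Ginibre component to exploit. It can also split, or acquire a transposition symmetry, in a way that depends on the spectral parameter. We prove the threefold classification for the whole ensemble, off a curve, without any non-degeneracy or irreducibility assumption.

Section II introduces the layers, states the two theorems and checks them on simple cases. Section III applies them to the two-island Lotka–Volterra ensemble, to reciprocal couplings and to inner boundaries. The proofs are in the appendices.

## II. Methods

### A. Pencils and layers

Let $X_1,\dots,X_d$ be independent Hermitian $N\times N$ matrices. Each has the form $(\Gamma+\Gamma^T)/\sqrt{2N}$ or $i(\Gamma-\Gamma^T)/\sqrt{2N}$, where $\Gamma$ has independent real standard Gaussian entries. Thus $X_j^T=\epsilon_jX_j$ with $\epsilon_j=\pm1$. Diagonalising $\Psi\pm\Upsilon$ puts (1) in the form

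$$
\mathbb R=\mu\otimes1+\sum_{j=1}^dB_j\otimes X_j.\tag{2}
$$

We allow any complex $M\times M$ matrices $\mu,B_j$, independent of $N$. Outside a finite set, the eigenvalues of $\mathbb R$ are the zeros of

$$
\det\Big(1-\sum_jZ_j(z)\otimes X_j\Big),\qquad Z_j(z)=(z-\mu)^{-1}B_j.\tag{3}
$$

We only use that the $Z_j$ are rational in $z$. By the usual linearisation, everything below therefore also holds when $\mathbb R$ is a fixed noncommutative polynomial in the $X_j$. This includes polynomials in GOE, GUE and real or complex Ginibre matrices and their adjoints.

A *pencil* is a sum $L=\sum_{j=0}^dA_j\otimes X_j$ with $X_0=1$ and $A_0$ invertible. It is *irreducible* if the matrices $A_0^{-1}A_j$ have no common proper invariant subspace. We write $L\cong L'$ if $A_j'=PA_jQ$ for all $j$, with $P,Q$ invertible. The matrices $L^*,L^T,\bar L$ are again pencils, with coefficients $A_j^*$, $\epsilon_jA_j^T$, $\epsilon_j\bar A_j$, where $\epsilon_0=1$.

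We use two classical facts about irreducible pencils. By Schur's lemma, a solution of $A_jQ=PA_j'$ for all $j$ vanishes unless $L\cong L'$, and is scalar if $L=L'$. Also, the class of $L$ is determined by the traces of words in the $A_0^{-1}A_j$.

Over the field of algebraic functions of $z$, bring the tuple $(Z_j)$ to block triangular form with irreducible diagonal blocks. Then (3) factorises over the blocks. Discard every block whose word traces are all constant, since its factor is independent of $z$ and almost surely nonzero. Group together blocks whose pencils are equivalent up to transposition, since their factors coincide. Each group is a **layer** $\alpha$, with a representative $Z^\alpha$ and a multiplicity $\nu_\alpha$.

For each layer consider the linear equations

$$
\Omega Z_j^\alpha=\epsilon_j(Z_j^\alpha)^T\Omega,\qquad j=1,\dots,d.\tag{4}
$$

By Schur's lemma a nonzero solution $\Omega(z)$ is invertible, unique up to a scalar, and either symmetric or antisymmetric. Set $\beta_\alpha=1$ in the first case and $\beta_\alpha=4$ in the second. If there is no nonzero solution, set $\beta_\alpha=2$ and $\Omega=1$. The pencil

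$$
L_\alpha(z)=\Omega(z)\Big(1-\sum_jZ_j^\alpha(z)\otimes X_j\Big)
$$

is symmetric for $\beta_\alpha=1$ and antisymmetric for $\beta_\alpha=4$.

Outside a finite set $F$, the layers are locally holomorphic irreducible pencils. They also satisfy no relation $L_\alpha\cong L_{\alpha'}$ or $L_\alpha\cong L_{\alpha'}^T$ other than those valid for all $z$. Indeed, irreducibility (by Burnside's theorem) and inequivalence are each guaranteed by the non-vanishing of an algebraic function.

### B. The saddle point and the regular points

For a pencil $L$, put

$$
\hat A_j=\begin{pmatrix}0&A_j\\A_j^*&0\end{pmatrix},\qquad H=\sum_{j\ge0}\hat A_j\otimes X_j,\qquad\mathcal S(x)=\sum_{j\ge1}\hat A_jx\hat A_j.
$$

The saddle point, or Dyson, equation is

$$
m^{-1}=\hat A_0-\theta-\mathcal S(m).\tag{5}
$$

We say that $L$ is *in the bulk* if at $\theta=0$ it has a solution

$$
m=\begin{pmatrix}iv&q^*\\q&iu\end{pmatrix},\qquad u,v>0,\quad\operatorname{tr}u=\operatorname{tr}v.\tag{6}
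$$

We say that $L$ is *gapped* if it becomes invertible when the $X_j$ are replaced by free semicircular operators.

A point $z$ is **regular** if:

- **(R1)** $z\notin F$;
- **(R2)** no $L_\alpha(z)$ is equivalent to any $L_{\alpha'}(z)^*$ or $\bar L_{\alpha'}(z)$;
- **(R3)** each $L_\alpha(z)$ is in the bulk or gapped.

**Proposition 1.** *The regular points form an open set whose complement lies in a real algebraic curve. On this open set the solution (6) of each bulk layer is unique and real analytic. If $z$ satisfies (R1) and (R2) but not (R3), then for some layer there is a matrix $q$ with*

$$
q^{-1}=A_0-\sum_{j\ge1}A_jqA_j,\qquad\text{spectral radius of }\Big(x\mapsto\sum_{j\ge1}qA_jxA_j^*q^*\Big)=1.\tag{7}
$$

Up to conventions, (7) consists of the boundary equations of [2], applied to one layer and to the leading eigenvalue only.

Define the density of a bulk layer by

$$
\rho_\alpha=\frac1\pi\partial_z\partial_{\bar z}\Phi,\qquad\Phi=-\log|\det m|+\tfrac12\operatorname{Re}\operatorname{tr}m\mathcal S(m),\tag{8}
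$$

and put $\rho_\alpha=0$ for a gapped layer. For the ensemble (2), multiplicativity of the Fuglede–Kadison determinant shows that $M^{-1}\sum_\alpha\nu_\alpha\rho_\alpha$ is the density of the limiting Brown measure at regular points.

### C. Three limit laws

For even $n$, let $\mathfrak p_n$ and its symmetry group $\mathcal U_n$ be as follows.

| $\beta$ | $\mathfrak p_n$ | $\varkappa$ | action of $\mathcal U_n$ | Det |
|---|---|---|---|---|
| 1 | complex symmetric $n\times n$ | $1$ | $UYU^T$, $U$ unitary | determinant |
| 2 | all complex $n\times n$ | $0$ | $UYU'$, $U,U'$ unitary | determinant |
| 4 | complex antisymmetric $n\times n$ | $-1$ | $UYU^T$, $U$ unitary | Pfaffian |

The *levels* of $Y\in\mathfrak p_n$ are its singular values in increasing order, with each degenerate pair counted once when $\beta=4$. The group brings $Y$ to a *normal form*. This is the diagonal matrix of levels, each level being multiplied by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ when $\beta=4$. In terms of the squared levels $x_a$, Lebesgue measure on $\mathfrak p_n$ is proportional to

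$$
\text{Haar}\otimes\prod_{a<b}(x_b-x_a)^\beta\prod_adx_a.\tag{9}
$$

The *standard Gaussian* $\Xi_n\in\mathfrak p_n$ is circularly symmetric, with $\mathbb E\,\Xi_{ab}\bar\Xi_{cd}=\delta_{ac}\delta_{bd}+\varkappa\delta_{ad}\delta_{bc}$. Its squared levels form a $\beta$-Laguerre ensemble. By [16, Theorem 1], with parameter $a=2/\beta-1$, the lowest levels of $\sqrt n\,\Xi_n$ converge jointly in law to a sequence $0<\sigma_1<\sigma_2<\cdots$.

Let $\Sigma$ be the infinite normal form with levels $\sigma_a$, and let $\Xi$ be an independent infinite standard Gaussian. With subscripts denoting upper left corners, set

$$
\mathcal D_\beta(w)=\lim_{n\to\infty}\frac{\operatorname{Det}(\Sigma_n-w\,\Xi_n)}{\operatorname{Det}\Sigma_n}.\tag{10}
$$

Appendix E shows that this limit exists locally uniformly, in probability. Let $\mathcal P_\beta$ be the point process of zeros of $\mathcal D_\beta$, each counted twice when $\beta=4$.

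### D. The main theorems

**Theorem 1.** *Let $\mathbb R$ be any Gaussian ensemble (2), or any fixed polynomial in the $X_j$, with eigenvalues $\lambda_i$. Let $z$ be regular. As $N\to\infty$,*

$$
\sum_i\delta_{\sqrt N(\lambda_i-z)}\ \Longrightarrow\sum_{\alpha:\,\rho_\alpha(z)>0}\nu_\alpha\sum_{w\in\mathcal P^{(\alpha)}}\delta_{w/\sqrt{\pi\rho_\alpha(z)}}
$$

*in law for the vague topology. The processes $\mathcal P^{(\alpha)}$ are independent, and $\mathcal P^{(\alpha)}$ has the law of $\mathcal P_{\beta_\alpha}$.*

For two pencils in the bulk, define

$$
\mathcal S_{12}(x)=\sum_{j\ge1}\hat A_{1j}x\hat A_{2j},\qquad\mathcal T(x)=m_1\mathcal S_{12}(x)m_2^*,\qquad\mathsf d(L_1,L_2)=\det(1-\mathcal T).
$$

This is a two-point, bulk version of the determinant that defines the boundary in [2].

**Theorem 2.** *Let $\mathbb R$ be as in Theorem 1. Let $f$ be smooth, real and compactly supported in the set of regular points. Then $\sum_if(\lambda_i)-\mathbb E\sum_if(\lambda_i)$ converges in law to a centred Gaussian of variance*

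$$
-\frac1{16\pi^2}\iint\Delta f(z)\Delta f(z')\sum_{\alpha,\alpha'}\nu_\alpha\nu_{\alpha'}\log\Big|\mathsf d\big(L_\alpha(z),L_{\alpha'}(z')\big)\,\mathsf d\big(L_\alpha(z),\bar L_{\alpha'}(z')\big)\Big|\,d^2z\,d^2z'.\tag{11}
$$

*The sum runs over the layers that are in the bulk at $z$ and at $z'$ respectively.*

### E. Simple cases

The complex Ginibre, complex symmetric and complex self-dual Gaussian ensembles each have one layer, with $\beta=2,1,4$ respectively. Hence $\mathcal P_2$ is the infinite Ginibre process, and $\mathcal P_1,\mathcal P_4$ are the bulk limits of the classes AI† and AII†.

In all three cases, with the spectrum scaled to the unit disc, the first determinant in (11) is $|z-z'|^2$. The second equals $1$ for $\beta=2$ and $|z-z'|^2$ otherwise. Counting degenerate pairs once, the variance is $\frac1{2\pi\beta}\int|\nabla f|^2$. For $\beta=2$ this agrees with [14].

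If $\Psi\pm\Upsilon$ are both positive definite, the $Z_j$ of each sign span all matrices. There is then a single layer, and (4) has no nonzero solution, so $\beta=2$.

### F. Strategy of the proof

The small singular vectors of a layer are asymptotically equidistributed over the internal variables. Compressed to those vectors, even a degenerate noise looks like a standard Gaussian element of $\mathfrak p_n$, and different layers receive independent noises. In the reduced model, the lowest singular block is nearly Lebesgue distributed given the rest. Its rotation invariance produces $\Xi$ in (10), and a monotonicity argument produces $\Sigma$. No formula for the joint law of the eigenvalues is needed.

Several ingredients come from earlier work. Irreducible blocks and word traces are used for Brown measures in [5, Sec. 5], and Appendix A is close to that analysis. The idea of obtaining convexity from subharmonicity and a symmetry also appears in [5]. Appendix B adapts the method of characteristics [17] and its multi-resolvent version [18]. Conditioning on outer levels follows [19]. The separation of scales in Appendix F follows [15], and Hermitian block fluctuations were studied in [20].

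## III. Results

### A. Two islands

The Gaussian two-island ensemble of [2] is $\mu\otimes1+B\otimes J+B'\otimes S$. Here $J$ is elliptic, $S$ is an independent GOE matrix, and

$$
B=\begin{pmatrix}x&\tau_1x\\\tau_1y&y\end{pmatrix},\qquad B'=\operatorname{diag}(x+\tau_1y,\ y+\tau_1x).
$$

Assume that the abundances $x,y$ are positive and distinct, and that the correlation of $J$ lies in $(-1,1)$.

If $0<\tau_1<1$, there is one layer. Otherwise $B^{-1}B'$ and $B^{-1}(z-\mu)$ would share an eigenvector for generic $z$. The first matrix is not scalar, so one vector would serve for two values of $z$. It would then be an eigenvector of both $B$ and $B'$, which is impossible. Since $B$ occurs with both signs $\epsilon_j$, we have $\beta=2$. The statistics are Ginibre at every regular point of positive density.

If $\tau_1=0$, then $B'=B$. There are two layers, given by the two eigenvalues of $B^{-1}(z-\mu)$, even when $\mu$ couples the islands. At regular points where both eigenvalues lie inside the ellipse of $J+S$ and have nonzero derivative, the limit consists of two independent Ginibre processes.

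### B. Reciprocal couplings

Take $M=2$ and two symmetric noises, and suppose that $(Z_1,Z_2)$ is irreducible. Equation (4) imposes two linear conditions on the three-dimensional space of symmetric $\Omega$. Therefore $\beta=1$, whatever the mean $\mu$.

For instance, let

$$
\mathbb R=\begin{pmatrix}a&S\\S'&-a\end{pmatrix},\qquad a\ne0,
$$

with independent GOE matrices $S,S'$. No nonzero constant $2\times2$ matrix $\Omega$ makes $\Omega\mathbb R$ symmetric. The eigenvalues satisfy $z^2-a^2\in\operatorname{spec}SS'$, and the Brown measure of $SS'$ has a positive density on the unit disc [21]. At regular points of positive density the local law is the complex symmetric one. The same holds for $SS'$ itself.

### C. The local zoo and the inner boundaries

Every finite superposition of the form in Theorem 1 occurs for a real ensemble (1). Take the three ensembles of Section II E, rescale them and shift them to a common centre high in the upper half plane. Regard them as real matrices of twice the block size, and form direct sums of independent or repeated copies. Theorem 1 thus lists exactly the possible local limits at regular points.

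Proposition 1 also constrains the inner boundaries. Near a regular point the set of bulk layers is constant and their densities are analytic. An inner boundary can therefore mark a change in these data only where regularity fails. Away from $F$ and from the accidental symmetries in (R2), this requires (7) for some layer. A solution of the determinantal equation of [2] involving only a subleading eigenvalue does not by itself signal such a change.

## IV. Discussion

For Gaussian blocks of fixed size, the local statistics at a regular point depend on $(\mu,\Psi,\Upsilon)$ only through the finite list $(\beta_\alpha,\nu_\alpha,\rho_\alpha)$. The first two entries are computed by linear algebra, and the third by the saddle point equation.

We have not treated the exceptional curve, which contains the spectral edges and, for real ensembles, the real part of the bulk. Nor have we treated non-Gaussian entries or growing $M$. Theorem 1 gives convergence in law and does not compute the correlation functions of $\mathcal P_1$ and $\mathcal P_4$. The representation (10) may be a useful starting point for that problem.

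## Appendix A: The saddle point equation

From now on $J=\operatorname{diag}(1,-1)$ and $p=\operatorname{Im}m$. Matrices of the block form (6) are *chiral*: $JmJ=-m^*$.

For $\operatorname{Im}\theta>0$, equation (5) has a unique solution $m(\theta)$ with $p>0$. It is the matrix-valued expectation of $(H-\theta)^{-1}$ in the free model [22]. For $\theta=iy$ it has the form (6). With $\tau$ the free trace,

$$
(\operatorname{tr}\otimes\tau)\log(L^*L+y^2)=-\log|\det m|+\tfrac12\operatorname{Re}\operatorname{tr}m\mathcal S(m)=:\Phi(y).\tag{A1}
$$

Both sides have derivative $\operatorname{tr}p$ and agree at infinity; see also [5, 23].

**Lemma A1.** *Suppose $\sum T_j^*\sigma T_j=\sigma>0$ and $\sum T_j'p'T_j'^*=p'>0$. If $x=\sum T_jxT_j'^*$, then $\phi=xp'^{-1}$ satisfies $T_j\phi=\phi T_j'$.*

*Proof.* Expanding $\sum_j\|\sigma^{1/2}(T_j\phi-\phi T_j')p'^{1/2}\|_{\rm HS}^2$ gives $2\operatorname{tr}\sigma\phi p'\phi^*-2\operatorname{Re}\operatorname{tr}\sigma x\phi^*=0$. ∎

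**Lemma A2.** *Let $L,L_1,L_2$ be irreducible pencils in the bulk, with $L\not\cong L^*$.*

*(a) If $L_1\not\cong L_2$ and $L_1\not\cong L_2^*$, then $1-\mathcal T$ is invertible.*

*(b) If $L_1=L_2=L$, the kernel of $1-\mathcal T$ is $\mathbb Cp$. Moreover $mbm^*$ lies in its range exactly when $\operatorname{tr}pb=0$.*

*(c) The function $m(\theta)$ extends analytically to $\theta=0$, jointly real analytically in the coefficients. Its value there is the solution (6).*

*Proof.* Put $T_j=m\hat A_j$. The imaginary part of (5) gives $p=m\mathcal S(p)m^*=m^*\mathcal S(p)m$. Hence $\sum T_jpT_j^*=p$, and $\sigma=\mathcal S(p)>0$ satisfies $\sum T_j^*\sigma T_j=\sigma$. Also $m\hat A_0=1+\sum T_j^2$.

If $\mathcal Tx=x$, Lemma A1 therefore gives

$$
\hat A_{1j}\phi=\phi'\hat A_{2j}\quad(j\ge0),\qquad\phi=xp_2^{-1},\quad\phi'=m_1^{-1}\phi m_2.
$$

Apply Schur's lemma to the four blocks. In case (a) they all vanish. In case (b) we get $\phi=\operatorname{diag}(a,a')$ and $\phi'=\operatorname{diag}(a',a)$ with scalars $a,a'$. The upper left block of $m\phi'=\phi m$ forces $a=a'$. The range then has codimension one and is annihilated by $\operatorname{tr}(\sigma\,\cdot)$, which proves (b).

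For (c), solve for a chiral $m'$ and a real $\lambda$ in

$$
m'^{-1}=\hat A_0-iy-i\lambda J-\mathcal S(m'),\qquad\operatorname{tr}Jm'=0.
$$

The map $x\mapsto m^{-1}xm^{-1}-\mathcal S(x)$ is symmetric for the form $\operatorname{tr}(xx')$. By (b) and chirality its kernel is $\mathbb CpJ$. Pairing the linearised equation with $pJ$ shows that the variation of $\lambda$ vanishes, and the trace condition then removes the kernel. So the analytic implicit function theorem applies.

With $p'=\operatorname{Im}m'$ we have $Jm'+m'J=2iJp'$, so $\operatorname{tr}(Jp'm'^{-1})=0$. Since $\operatorname{tr}Jp'=\operatorname{tr}Jp'\mathcal S(p')=0$, this says $\lambda\operatorname{tr}p'=0$. Thus $\lambda=0$, and uniqueness gives $m'=m(iy)$ for $y>0$. Continue analytically in $y$. ∎

**Proof of Proposition 1.** Openness, uniqueness and analyticity follow from Lemma A2. The set where (R2) fails is semialgebraic. If it had interior, the word traces of some layer would be both holomorphic and antiholomorphic, hence constant. Such blocks were discarded.

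Now fix a layer, of size $M'$, at a point satisfying (R1) and (R2).

*Step 1: $m(iy)$ stays bounded as $y\downarrow0$.* We use the balanced polar decomposition of [24]. Write $m=p^{1/2}(h+i)p^{1/2}$, and define $W>0$ by $W^2=p^{1/2}(1+h^2)^{1/2}p^{1/2}$. Then $W=W_1\oplus W_2$, and $U=W^{-1}mW^{-1}$ is unitary. Equation (5) becomes

$$
U^*=W\hat A_0W-iyW^2-\mathcal S_W(U),\qquad\mathcal S_W(x)=\sum_{j\ge1}(W\hat A_jW)\,x\,(W\hat A_jW).
$$

Its imaginary part gives $\mathcal S_W(\operatorname{Im}U)\le\operatorname{Im}U$. The positive self-adjoint map $\mathcal S_W$ is therefore a Hilbert–Schmidt contraction. Hence $\operatorname{tr}\mathcal S_W(1)$ is bounded, and so are all $W_1A_jW_2$ for $j\ge0$. The last term in (A1) is bounded too, which gives $\det W\ge c$.

Let $w_i$ and $w_i'$ be the eigenvalues of $W_1$ and $W_2$ in decreasing order. By irreducibility, the $A_j$ have no common zero block of size $i\times i'$ with $i,i'\ge1$ and $i+i'\ge M'$, in any orthonormal bases. Compactness then gives $w_iw_{i'}'\le C$ for such pairs. The pairs $(i,M'-i)$ and the determinant bound give $w_{M'}w_{M'}'\ge c$. The pairs $(1,M')$ and $(M',1)$ then give $w_1w_1'\le C$.

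So $q$ and $\|u\|\|v\|$ are bounded. Since $\operatorname{tr}u=\operatorname{tr}v$, the matrix $m$ is bounded. Being semialgebraic, it has a limit, which solves (5) at $\theta=0$.

*Step 2: the alternatives.* In the limit, $\ker p$ is invariant under every $\hat A_jm^*$, hence under every $\hat A_j\hat A_0^{-1}$. By irreducibility each of $u,v$ is zero or positive definite. Their traces agree, so either the layer is in the bulk or $p=0$.

In the second case $q$ solves the first equation in (7). The tuple $T_j=qA_j$ is irreducible, because $qA_0=1+\sum T_j^2$. The spectral radius $r$ in (7) is at most one, because $m\mathcal S(p)m^*\le p$ for $y>0$.

Write the free semicircular operators as $\ell_j+\ell_j^*$, with $\ell_i^*\ell_j=\delta_{ij}$. The free pencil equals

$$
\Big(1+\sum_jA_jq\otimes\ell_j^*\Big)\,q^{-1}\Big(1+\sum_jqA_j\otimes\ell_j\Big).
$$

Both sums have spectral radius $\sqrt r$. So $r<1$ implies that the layer is gapped, and the remaining case is (7).

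*Step 3: the remaining case has empty interior.* Suppose it holds on a disc. After shrinking the disc, the semialgebraic function $q(z)$ is smooth, and

$$
\bar\partial q=\sum_jT_j(\bar\partial q)T_j'^*,\qquad T_j'=q^*A_j^*.
$$

The completely positive map of an irreducible tuple has positive definite left and right Perron eigenvectors [25]. Lemma A1 and $L\not\cong L^*$ therefore give $\bar\partial q=0$.

On a smaller disc choose a smooth $P(z)>0$ with $\sum T_jPT_j^*=P$. Near any $z_0$, a holomorphic conjugation arranges $P=1+O(|z-z_0|^2)$. Apply $\partial\bar\partial$ at $z_0$ and pair with the left Perron vector $\sigma$. This gives $\sum_j\operatorname{tr}\sigma\,\partial T_j(\partial T_j)^*=0$. So every word trace of $T$ has zero derivative at every $z_0$. The pencils $L(z)$ are then all equivalent, and the layer is constant, a contradiction.

Finally, a semialgebraic planar set with empty interior lies in a real algebraic curve. ∎

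## Appendix B: Resolvent estimates

"With overwhelming probability" means with probability $1-O(N^{-D})$ for every $D$. We write $a\prec b$ if, for every $\xi>0$, $|a|\le N^\xi b$ with overwhelming probability. The normalised partial trace over $\mathbb C^N$ is $\langle\cdot\rangle$, and $G^\sharp$ denotes $G$ or $G^*$. The pencils below are bulk layers at regular points, or their complex conjugates. All constants are uniform on compact sets of such points.

Let $X_j(t)$ be Brownian motions with $X_j(1)=X_j$, and let $H_t$ be the corresponding Hermitisation. Fix $\xi>0$. For $\theta=E+iy$ with $|\theta|\le c$ and $y\ge N^{-1+\xi}$, put $m=m(\theta)$ and

$$
G_t=\big(H_t-\theta-(1-t)\mathcal S(m)\big)^{-1},\qquad\eta=\eta_t=1-t+cy.
$$

Then $G_0=m$ and $G_1=(H-\theta)^{-1}$. For small $c$ we have $\eta\,\mathcal S(p)\le-\operatorname{Im}G^{-1}\le C\eta$. Therefore

$$
G^\sharp\mathcal S(p)G^{\sharp*}\le\operatorname{Im}G/\eta,\qquad G^\sharp G^{\sharp*}\asymp\operatorname{Im}G/\eta.\tag{B1}
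$$

For two pencils we take $\theta_i=iy_i$ with $y_1\asymp y_2\asymp y$. From now on the subscripts $1,2$ label the pencils. Both resolvents are then chiral.

An *observable* is a sum $b=\sum_{j\ge0}b_j\otimes X_j(t)$ with bounded rectangular coefficients. It is *constant* if $b=b_0$. Put

$$
b^\circ=\sum_{j\ge1}(\hat A_{1j}m_1b_j+b_jm_2^*\hat A_{2j}).
$$

Call $b$ *centred* if, at $\theta=0$, the equation

$$
x_*-\mathcal Tx_*=m_1(b_0-b^\circ)m_2^*\tag{B2}
$$

has a bounded solution, and the same holds for $Jb$, $bJ$ and $JbJ$. By Lemma A2, $b$ is centred in each of these cases:

- $b$ is constant and $1-\mathcal T$ is invertible;
- $L_1=L_2$, $b$ is constant, and $\operatorname{tr}pb=\operatorname{tr}pJb=0$;
- $L_1=L_2$ and all $b_j$ are block off-diagonal.

In the last case the condition holds because $\operatorname{tr}pb^\circ=i\sum_j\operatorname{tr}(p\hat A_jpb_j-pb_jp\hat A_j)=0$.

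Finally, set $R_i=(\operatorname{Im}G_i)^{1/2}$ and $S_l=\operatorname{Tr}|R_1bR_2|^l$.

**Lemma B1.** *The following hold uniformly in $t\in[0,1]$ and in the spectral parameters.*

*(a) $\|\langle G\rangle-m\|\prec(N\eta)^{-1}$.*

*(b) For constant $b$, with $m_i$ and $\mathcal T$ evaluated at $iy_i$,*

$$
\langle G_1bG_2^*\rangle=(1-t\mathcal T)^{-1}(m_1bm_2^*)+O_\prec(N^{-1}\eta^{-2}).
$$

*(c) For centred $b$, $\|R_1bR_2\|\prec\eta^{-1/2}$. Moreover $|S_2(t)-S_2(t')|\le CN|t-t'|+o(N)$ with overwhelming probability.*

*Proof.* We use repeatedly that a continuous martingale is $\prec$ the square root of a deterministic bound on its quadratic variation. This is applied on dyadic intervals of $\eta$, and on a fine grid of spectral parameters.

The Itô rule is $dX_j\,Z\,dX_j=(\langle Z\rangle+\epsilon_jN^{-1}Z^\Gamma)\,dt$. Here $Z^\Gamma=\sum_{ab}e_{ab}Z^Te_{ab}$ is the partial transpose, and its Schatten norms are at most a constant times those of $Z$. We call the two terms *direct* and *crossed*. In particular,

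$$
dG=-G\,dH\,G+G\big[\mathcal S(\langle G\rangle-m)+O((N\eta)^{-1})\big]G\,dt.\tag{B3}
$$

*Propagation of errors.* Stop when some $\|\langle G_i\rangle-m_i\|$ reaches $\delta=N^{-\xi/2}$. Until then $\|G_i\|_{\rm HS}^2\lesssim N/\eta$. Equip matrices with the norm $\|p_1^{-1/2}xp_2^{-1/2}\|$. By (B1) and the operator Cauchy–Schwarz inequality, the map $x\mapsto\langle G_1\mathcal S_{12}(x)G_2^\sharp\rangle$ has norm at most $(1+C\delta)/\eta$.

Suppose a process has this map as its drift, up to a remainder. Suppose its initial value and accumulated remainder at time $s$ are at most $a_s$. Since $(\eta_s/\eta_t)^{C\delta}\le2$, Gronwall's inequality gives

$$
\|x_t\|\lesssim a_t+\eta_t^{-1}\int_0^ta_s\,ds.\tag{B4}
$$

*(a)* For $x=\langle G\rangle-m$, the remainder has drift $O(N^{-1}\eta^{-2})$ and variance rate $O(N^{-2}\eta^{-3})$. Thus $a_s\prec(N\eta_s)^{-1}$. Now (B4) proves (a) and removes the stopping time.

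*One observable.* For constant matrices $b'$ and $x_*$, put

$$
\tilde b=b+b'-t(\mathcal S_{12}(x_*)-b^\circ),\qquad x=\langle G_1\tilde bG_2^*\rangle-x_*,
$$

with $b^\circ$ now evaluated at $iy_i$. The direct contractions of $db$ with $dG_1$ and $dG_2^*$ cancel the drift of $tb^\circ$, up to the error in (a). The direct contraction of $dG_1$ with $dG_2^*$ combines with $-\mathcal S_{12}(x_*)$ to give the drift $\langle G_1\mathcal S_{12}(x)G_2^*\rangle$.

Let $\mathsf h=N^{-1/2}\|G_1\tilde bG_2^*\|_{\rm HS}+\eta^{-1/2}$. By (B3), (a) and Cauchy–Schwarz, the remaining terms have

$$
\text{drift}\prec\mathsf h/(N\eta^{3/2}),\qquad\text{variance rate}\lesssim\mathsf h^2/(N\eta)^2.\tag{B5}
$$

*(b)* Fix the final time $t_1$. Take $x_*=(1-t_1\mathcal T)^{-1}(m_1bm_2^*)$ and $b'=t_1\mathcal S_{12}(x_*)$, so that $x_0=0$. At time zero the norm bound above reads $\|\mathcal T\|\le(1+cy)^{-1}$. Hence $\|x_*\|\lesssim1/\eta_{t_1}$, $\|\tilde b\|\lesssim\eta/\eta_{t_1}$ and $\mathsf h\lesssim\eta^{-1/2}/\eta_{t_1}$. Thus $a_s\prec(N\eta_s\eta_{t_1})^{-1}$, and (B4) proves (b).

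*(c)* Take $x_*$ from (B2) and $b'=\mathcal S_{12}(x_*)-b^\circ$. Then $x_0=O(y)$ and $\tilde b-b=O(\eta)$. Stop when $S_2$ reaches $KN$, for a large constant $K$. Until then $\mathsf h\prec1/\eta$. By (B4), (B5) and chirality,

$$
\chi_1:=\max\|\langle G_1^\sharp bG_2^\sharp\rangle\|\le C+O_\prec(N^{-1}\eta^{-3/2}),\tag{B6}
$$

with $C$ independent of $K$.

Apply Itô's formula to $S_{2l}=\operatorname{Tr}(\operatorname{Im}G_1\,b\operatorname{Im}G_2\,b^*)^l$. A contraction between two different factors cuts the trace into two arcs. They contain $i$ and $i'$ copies of $b$ or $b^*$, where $i+i'\le2l$ and $i,i'<2l$. Each arc begins and ends with a resolvent and has only imaginary parts in between. By (B1), each end resolvent can be replaced by the corresponding $R_i$ at a cost $\eta^{-1/2}$. So the partial trace of an arc is $O(\chi_i)$, where

$$
\chi_0=1,\qquad\chi_i=S_i/(N\eta)\quad(i\ge2).
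$$

Crossed contractions leave a single trace. Hölder's inequality bounds them, and also the terms from the drift in (B3). Altogether,

$$
|\text{drift of }S_{2l}|\le CN\sum_{i,i'}\chi_i\chi_{i'}+O_\prec\Big(\frac{N+S_2+S_{2l}}{N\eta^2}\Big).\tag{B7}
$$

The variance rate is at most $C(S_{4l}+S_{4l-2})/(N\eta^2)\lesssim(1+S_{2l})^2/(N\eta^2)$.

For $l=1$, (B6) and (B7) give

$$
|S_2(t)-S_2(t')|\le CN|t-t'|+O_\prec\big(N(Ny)^{-1/2}\big).
$$

Since $S_2(0)=O(N)$, this removes the stopping time if $K$ is large.

We now prove $S_{2l}\prec N\eta^{1-l}$ by induction on $l\ge2$. Stop when $S_{2l}=N^{\xi'}N\eta^{1-l}$, where $\xi'>0$ is arbitrary. Induction, (B6) and Hölder give $\chi_i\prec\eta^{-i/2}$ for $i\le2l-2$. For $i=2l-1$ there is an extra factor $N^{\xi'/2}$, and only one arc can be that long. Integrating (B7) and the martingale gives

$$
S_{2l}\prec\big(N^{\xi'/2}+N^{\xi'}(Ny)^{-1/2}\big)N\eta^{1-l}.
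$$

So the stopping level is not reached. Taking $l$ large proves the norm bound. ∎

Let $s_a$ denote singular values in increasing order, with multiplicity. Put $\hat L=\frac12N(\operatorname{tr}p)L$, where $p$ is taken at $\theta=0$ and at the base point.

**Corollary B2.** *Let $y_0=\max(1-t,N^{-1+\xi})$.*

*(a) With overwhelming probability $s_a(L_t)\asymp a/N$ for $a\ge CNy_0$. At $t=1$,*

$$
s_a(\hat L)=\tfrac{\pi a}2\big(1+O_\prec(a^{-1/2})\big),\qquad N^\xi\le a\le N^{1/2}.
$$

*(b) Let $b$ be centred and $y\ge y_0$. Put $D_i=|H_{i,t}|+y$ and $\Pi_i(y)=\mathbf 1(|H_{i,t}|\le y)$. Then*

$$
\|D_1^{-1/2}bD_2^{-1/2}\|\prec y^{-1/2},\qquad\|D_1^{-1/2}b\,\Pi_2(Cy)\|\prec1.
$$

*(c) If $y_1\asymp y_2\to0$ and $y_i\ge N^{-1+\xi}$, then in probability*

$$
\frac1N\operatorname{Tr}\Big[\frac{y_1}{LL^*+y_1^2}\,\partial_zL\,\frac{y_2}{L^*L+y_2^2}\,(\partial_zL)^*\Big]\longrightarrow\pi\rho(z).
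$$

*Proof.* For $\theta=iy$ with $y\ge1-t$, we have $G^{-1}=H_t+O(y)$ and $\|G\|\lesssim1/y$. So (B1) gives $\operatorname{Im}G\asymp y(H_t^2+y^2)^{-1}$.

(a) It follows that $\sum_ay/(s_a^2+y^2)\asymp N$ for $y_0\le y\le c$. The upper bound gives $\#\{s_a\le y\}\lesssim Ny$. Hence the terms with $s_a>Ky$ contribute $O(N/K)$, and the lower bound gives $\#\{s_a\le Ky\}\gtrsim Ny$ for a large constant $K$.

At $t=1$, integrate the imaginary part of Lemma B1(a) over $|E|\le x$, with $y=\sqrt{x/N}$. Intervals of length $y$ near zero contain $O(Ny)$ eigenvalues, so the smoothing costs $O(Ny\log N)$. We obtain

$$
\#\{s_a\le x\}=Nx\operatorname{tr}p/\pi+O_\prec(\sqrt{Nx}+Nx^2).
$$

(b) Lemma B1(c) gives $\|\Pi_1(y')b\Pi_2(y')\|\prec\sqrt{y'}$ for $y_0\le y'\le c$. This is trivial for larger $y'$. Sum over dyadic spectral shells.

(c) The expression is $S_2(1)/N$ for $b=\left(\begin{smallmatrix}0&\partial_zL\\0&0\end{smallmatrix}\right)$. Compare it with the flow for $y_1=y_2=\delta$, where $\delta$ is small and fixed. At time $1-\sqrt\delta$ the inverse resolvents differ by $O(\delta)$. By (B1), their imaginary parts, and hence the two values of $S_2$, agree within a factor $1+O(\sqrt\delta)$. Afterwards each $S_2/N$ changes by $O(\sqrt\delta)+o(1)$.

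For fixed $\delta$ we have $S_2(1)=\partial\bar\partial\log\det(L^*L+\delta^2)$. Asymptotic freeness gives $S_2(1)/N\to\partial\bar\partial\Phi(\delta)$. Let $\delta\to0$, using (A1) and Lemma A2(c). ∎

Lemma B1(a) and Corollary B2(a) use only that $m(\theta)$ is analytic near zero with $p>0$ and $\mathcal S(p)>0$. They therefore also apply to $\Xi_n/\sqrt n$, with $n$ in place of $N$. There $m$ is the scalar semicircle transform and $\hat L=\sqrt n\,\Xi_n$.

## Appendix C: Reduction to a small Gaussian matrix

Consider finitely many bulk layers at regular points, possibly different points. Write them as $L_\alpha(\zeta)$, where $\zeta$ is the displacement from the base point. Assume that

$$
|\mathsf d(L_\alpha,L_{\alpha'})|\ge N^{-1/100},\qquad|\mathsf d(L_\alpha,\bar L_{\alpha'})|\ge N^{-1/100}\qquad(\alpha\ne\alpha').\tag{C1}
$$

By Lemma A2(a), distinct layers at one regular point satisfy (C1) for large $N$.

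Fix $0<\gamma\le1/100$ and $\omega=10^{-3}$. Choose even integers $n\sim N^\gamma$ and $k\sim n^{\omega/4}$, and put $n_0=n^{1-\omega}$. The small exponents $c>0$ below may depend on $\gamma$.

**Proposition C1.** *There are independent standard Gaussians $\Xi^\alpha\in\mathfrak p_n$, constants $\kappa_\alpha\asymp1$, and random holomorphic functions $\mathcal A_\alpha:\{|w|\le k^{1/3}\}\to\mathfrak p_n$. The $\mathcal A_\alpha$ are jointly independent of the $\Xi^\alpha$. For each layer, the matrix*

$$
Y(w)=\mathcal A(w)+\sqrt{\kappa n_0}\,\Xi,\qquad Y=Y(0),
$$

*satisfies (i)–(iii) with overwhelming probability and (iv) in probability.*

*(i) $\|Y(w)\|\lesssim n$. There is a holomorphic $\mathfrak p_n$-valued $Y^\circ(w)=Y(w)+O(N^{-1/3})$ whose determinant has the same zeros as $\det L(w/\sqrt N)$, with multiplicities. For $a\le k^4$, $s_a(Y^\circ(0))=(1+O(N^{-c}))s_a(\hat L)$.*

*(ii) $s_a(Y)=\frac{\pi a}2(1+O(N^{-c}))$ for $k\le a\le k^4$, and $s_a(Y)\gtrsim a$ for all $a\ge k$.*

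*(iii) $\|(|Y^*|+k)^{-1/2}(Y(w)-Y)(|Y|+k)^{-1/2}\|\prec|w|k^{-1/2}$.*

*(iv) The compression of $Y'(0)$ to the $k$ lowest left and right singular directions of $Y$ has squared Hilbert–Schmidt norm $(\pi\rho+o(1))k^2$.*

*Proof. Step 1: the window.* Write $L=L^0+W$, where $L^0$ is the pencil at time $1-n_0/N$ and $W=\sum_jA_j\otimes\Delta X_j$. Condition on the Brownian motions up to that time. Use bases in which $L^0$ is in normal form, and call the first $n$ coordinates the window.

Put $\eta_*=n/N$ and $D=\operatorname{diag}(s_a(L^0)+\eta_*)$, and define $\|Z\|_D=\|D^{-1/2}ZD^{-1/2}\|$. By Corollary B2(a), $s_n(L^0)\asymp\eta_*$ and $\operatorname{Tr}D^{-1}\lesssim N\log N$. For a standard Gaussian matrix $\Gamma$ one has $\|P\Gamma Q\|\prec\|P\|_{\rm HS}\|Q\|+\|P\|\|Q\|_{\rm HS}$. With Corollary B2(b), this gives

$$
\|W\|_D\prec n^{-\omega/2},\qquad\|L(\zeta)-L\|_D\prec|\zeta|\eta_*^{-1/2}.\tag{C2}
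$$

So the block $L_{22}(\zeta)$ outside the window is invertible for $\zeta=w/\sqrt N$. Let $Y^\circ(w)$ be the Schur complement of $\hat L(\zeta)$ onto the window. It lies in $\mathfrak p_n$, has norm $O(n)$ and has the required zeros. A small perturbation $\mathcal E$ of $L(\zeta)$ changes it by $O(n\|\mathcal E\|_D)$.

*Step 2: the covariance.* Regard the windows of all layers as one real Hilbert space $\bigoplus_\alpha\mathfrak p_n$, with orthogonal projection $\Pi$. For $\Theta$ in the window of layer $\alpha'$, let $\Theta_j$ be the partial trace of $A_{\alpha'j}^*\Theta$ over the coefficient space. Then

$$
\mathbb E\big[\Delta X_j\operatorname{Re}\operatorname{Tr}(W_{\alpha'}^*\Theta)\big]=\frac{n_0}{2N^2}\big(\Theta_j+\epsilon_j\Theta_j^T+\Theta_j^*+\epsilon_j\bar\Theta_j\big).\tag{C3}
$$

Tensor with $A_{\alpha j}$ and sum over $j$. This gives the $\alpha$ component of the covariance $\mathcal V(\Theta)$ of the noise with $\Theta$. It is a finite sum of terms $a\Theta a'$, $a\Theta^Ta'$, $a\Theta^*a'$ and $a\bar\Theta a'$, with constant matrices $a,a'$.

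Whenever $a$ or $a'$ defines a centred observable, Corollary B2(b) bounds the $D$-norm of the term by $O_\prec(\eta_*^{-1/2}\|\Theta\|)$. This covers the following terms:

- all terms with $\alpha\ne\alpha'$, at the price of a factor $N^{1/100}$ from (C1);
- the terms with $\Theta^*$, for which the observable is off-diagonal;
- for $\beta=2$, the terms with $\Theta^T$ and $\bar\Theta$, since $L\not\cong\bar L,L^T$.

For $\beta=1,4$ we have $\epsilon_j\Theta_j^T=\Theta_j$, so the transposed terms simply double the others.

What remains is

$$
\sum_jA_j\otimes\Theta_j=\sum_{j,a,b}(A_je_{ab}A_j^*)\,\Theta\,e_{ba}.
$$

Up to centred observables, a left factor $a$ can be replaced by the scalar $\operatorname{tr}(av)/\operatorname{tr}v$. A right factor $a'$ can be replaced by $\operatorname{tr}(a'u)/\operatorname{tr}u$. The result is $\Theta$ times

$$
\frac{\sum_j\operatorname{tr}(vA_juA_j^*)}{\operatorname{tr}v\operatorname{tr}u}>0.
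$$

Thus, with a positive scalar $\kappa'$ on each layer,

$$
\mathcal V(\Theta)=n_0N^{-2}(\kappa'\Theta+\mathcal E(\Theta)),\qquad\|\mathcal E(\Theta)\|_D\prec N^{1/100}\eta_*^{-1/2}\|\Theta\|.
$$

In particular $\Pi\mathcal E$ has norm $\prec nN^{-0.49}$ on the window Hilbert space.

*Step 3: regression.* Write $\Pi W=(\Pi\mathcal V)^{1/2}\mathbf g$, with $\mathbf g$ standard normal. Decompose $\Delta X_j=X_j'+\Lambda_j(\mathbf g)$, where $\Lambda_j$ is linear and the $X_j'$ are independent of $\mathbf g$. By (C3), $\Lambda_j(\mathbf g)$ has rank $O(n)$ and norm $\prec n^{3/2}/N$.

Let $L^\flat(\zeta)$ be the pencil with $\Delta X_j$ replaced by $X_j'$. At $\zeta=0$, the difference $L-L^\flat$ is $\mathcal V(\Pi\mathcal V)^{-1/2}\mathbf g$. Step 2 and the bound on $\Lambda_j$ give

$$
\big\|L(\zeta)-L^\flat(\zeta)-N^{-1}\sqrt{\kappa'n_0}\,\mathbf g\big\|_D\prec n^{3/2}N^{-0.49}.\tag{C4}
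$$

Let $\mathcal A(w)$ be the rescaled Schur complement of $L^\flat(\zeta)$, or zero if it is not defined on the whole disc. The components of $\mathbf g$ are constant multiples of independent standard Gaussians $\Xi^\alpha$. Now (C4) gives $Y^\circ-Y=O(N^{-1/3})$.

*Step 4: transfer of the estimates.* Gaussian elimination gives $\hat L=P\check LQ$, with $\check L=Y^\circ(0)\oplus\hat L_{22}$ and $P,Q$ block unitriangular. By (C2), $P$ and $Q$ are $1+O(N^{-c})$, and $\hat L_{22}$ has singular values $\gtrsim n$. With Corollary B2(a), this proves the rest of (i), and (ii).

Put $\check L(w)=P^{-1}\hat L(w/\sqrt N)Q^{-1}$. Its Schur complement is still $Y^\circ(w)$. As quadratic forms,

$$
Q^{-*}(\hat L^*\hat L+y^2)Q^{-1}=(1+O(N^{-c}))(\check L^*\check L+y^2),\tag{C5}
$$

and similarly on the left with $P$. By interpolation (the Heinz inequality), $(|\hat L|+k)^{1/2}Q^{-1}(|\check L|+k)^{-1/2}$ is bounded, as is its left analogue.

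Corollary B2(b), at time one and scale $k/N$, therefore gives (iii) for $\check L(w)$. The bound passes to the Schur complement, because the outer block has a bounded inverse in these weights. It is unaffected by the holomorphic error $O(N^{-1/3})$. This proves (iii).

For (iv), let $\check B_{ab}$ be the entries of $\check L'(0)$ in the singular bases of $\check L$. By (C5) and Corollary B2(c), the measure $k^{-2}\sum_{a,b}|\check B_{ab}|^2\delta_{(s_a/k,s_b/k)}$ integrates

$$
\frac{y_1}{s^2+y_1^2}\,\frac{y_2}{s'^2+y_2^2}
$$

to $\pi\rho+o(1)$, for all fixed $y_1,y_2>0$. By the continuity theorem for Stieltjes transforms, it converges vaguely to $\pi\rho(2/\pi)^2\,ds\,ds'$ on the positive quadrant.

Smooth compactly supported functions of $s^2,s'^2$ see only the block $Y^\circ$. Their integrals change by $o(1)$ when $Y^\circ$ is replaced by $Y$. Since $s_k(Y)$ and $s_{k+1}(Y)$ are asymptotic to $\pi k/2$, (iv) follows. ∎

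## Appendix D: Resampling the lowest singular block

**Lemma D1.** *Let $A\in\mathfrak p_n$ be deterministic, $Y=A+\Xi_n$, and $h=(YY^*+\eta^2)^{-1}$.*

*(a) $\mathbb E(\eta\operatorname{Tr}h)^2\le2n$ for every $\eta>0$. Consequently*

$$
\mathbb P(s_1\le\eta)\le8n\eta^2,\qquad\mathbb E\#\{s_a\le\eta\}\le3\sqrt n\,\eta.
$$

*(b) Suppose $\|A\|\le n^{1/2+\omega}$. Compress $A$ to the left and right singular directions of $Y$ with $s_a\le n^{-1/2+\omega}$. With probability $1-O(n^{-\omega})$, the compression has Hilbert–Schmidt norm at most $n^{0.48}$.*

*Proof.* Replace $A$ by $e^rA$ in $Y$. Put $\tilde h=(Y^*Y+\eta^2)^{-1}$ and $\phi_\eta(r)=\mathbb E\log\det(Y^*Y+\eta^2)$. The law of $\Xi_n$ is invariant under multiplication by a phase. So for complex $r$ the function $\phi_\eta$ depends only on $\operatorname{Re}r$, and taking its Laplacian gives

$$
\phi_\eta''=4e^{2r}\,\mathbb EQ_\eta\ge0,\qquad Q_\eta=\eta^2\operatorname{Tr}(A^*hA\tilde h).\tag{D1}
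$$

Next, $\partial(Y^*h)/\partial\bar Y_{ab}=\eta^2\tilde he_{ba}h$. Gaussian integration by parts gives

$$
\tfrac12\phi_\eta'=\mathbb E\operatorname{Tr}(Y-\Xi_n)Y^*h=n-\eta^2\,\mathbb E\big[\operatorname{Tr}h+(\operatorname{Tr}h)^2+\varkappa\operatorname{Tr}h^2\big].\tag{D2}
$$

The function $\phi_\eta$ is convex and bounded as $r\to-\infty$, so $\phi_\eta'\ge0$. For $\varkappa=-1$, double degeneracy gives $\operatorname{Tr}h^2\le\frac12(\operatorname{Tr}h)^2$. This proves (a).

For (b), let $\eta=n^{-1/2+\omega}$ and $\eta_1=n^{0.4}$. Since $\partial_\eta\phi_\eta=2\mathbb E\,\eta\operatorname{Tr}h$, part (a) gives

$$
0\le\phi_{\eta_1}-\phi_\eta\le3n^{0.9}.\tag{D3}
$$

Work first at $\eta_1$, and put $x(r)=(\eta_1+\mathbb E\,\eta_1\operatorname{Tr}h)^2\lesssim n$. The Poincaré inequality gives $\operatorname{Var}(\eta_1\operatorname{Tr}h)\lesssim n/\eta_1^4$. Let $\mathcal G$ be the resolvent at $i\eta_1$ of the Hermitisation of $Y$, and let $\hat A$ be the Hermitisation of $A$. Integration by parts gives, in operator norm,

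$$
(e^r\hat A-i\sqrt x)\,\mathbb E\mathcal G=1+O(\sqrt n/\eta_1^3).
$$

Invert the first factor and take the trace:

$$
\psi_r(x):=\sum_a\frac1{e^{2r}s_a(A)^2+x}+\frac{\eta_1}{\sqrt x}=1+O(n^{-1/2}).
$$

Put $\Lambda=n^{1+2\omega}$. For $|r|,|r'|\le1$ we have $\psi_{r'}(x+C\Lambda|r-r'|)\le\psi_r(x)$. Also $\partial_x\log\psi_r\le-c/\Lambda$ for $x\lesssim\Lambda$. Hence

$$
|x(r)-x(r')|\lesssim\Lambda(|r-r'|+n^{-1/2}).
$$

By (D2), $\frac12\phi_{\eta_1}'=n-x(r)+O(n^{0.9})$. With $r_1=n^{-0.05}$, the oscillation of $\phi_{\eta_1}'$ on $[-r_1,2r_1]$ is therefore $O(n^{0.95+2\omega})$.

Convexity and (D3) now give

$$
\phi_\eta'(r_1)-\phi_\eta'(0)\le\frac{\phi_\eta(2r_1)-\phi_\eta(r_1)-\phi_\eta(0)+\phi_\eta(-r_1)}{r_1}\lesssim n^{0.95+2\omega}.
$$

By (D1), some $r\in[0,n^{-1-2\omega}]$ satisfies $\mathbb E\,\eta^2Q_\eta\lesssim n^{0.95+6\omega}=n^{0.956}$. The squared norm of the compression is at most $4\eta^2Q_\eta$. So Markov's inequality proves the claim for this $r$.

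Finally, $\|(e^r-1)A\|_{\rm HS}\lesssim n^{-\omega}$. Hence the laws of $Y$ at $r$ and at $0$ differ by $O(n^{-\omega})$ in total variation. ∎

Return to the matrix $Y$ of Proposition C1. Write $Y=U\cdot\Sigma$, with $\Sigma$ in normal form and $U\in\mathcal U_n$ uniform among the possible choices. The levels in the first $k$ coordinates are *inner*, and the others are *outer*.

Let $\mathcal F$ be generated by all the $\mathcal A_\alpha$, the outer levels and the coset $U\mathcal U_k$. Write $U=U_0V$, where $U_0$ is $\mathcal F$-measurable and $V\in\mathcal U_k$.

**Lemma D2.** *There is a deterministic law $\mathbb Q_*$, within $N^{-c}$ in total variation of the law of the inner levels of $\sqrt n\,\Xi_n$, with the following property. With probability $1-O(N^{-c})$, the conditional law of $(V,\text{inner levels})$ given $\mathcal F$ is within $N^{-c}$ in total variation of $\mathrm{Haar}\otimes\mathbb Q$. Here $\mathbb Q$ lies, in the coordinatewise stochastic order, between the dilates of $\mathbb Q_*$ by $1\pm N^{-c}$.*

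*Proof.* By (9), the conditional density is the product of the Vandermonde factor and a Gaussian factor

$$
\exp\big(-c'\|V\cdot\Sigma_k-A_k\|_{\rm HS}^2/n_0\big).
$$

Here $A_k$ is the $k\times k$ corner of $U_0^{-1}\cdot\mathcal A(0)$.

Apply Lemma D1(b) to $Y/\sqrt{\kappa n_0}$. Its hypotheses hold because $\|\mathcal A(0)\|\lesssim n$ and $s_{k+1}(Y)\lesssim k$. We get $\|A_k\|_{\rm HS}\lesssim\sqrt{n_0}\,n^{0.48}$ with probability $1-O(N^{-c})$. Every admissible inner configuration has $\|\Sigma_k\|_{\rm HS}\lesssim k^{3/2}$. So the Gaussian factor is constant up to a factor $1+O(n^{-0.01})$.

By Proposition C1(ii), removing the Vandermonde factors that involve singular values of index above $k^4$ costs a factor $1+O(1/k)$. What is left is $\mathrm{Haar}\otimes\mathbb Q$. In squared levels, $\mathbb Q$ has density proportional to

$$
\mathbf 1(x_1>0)\prod_{a\text{ inner}}\ \prod_{b>a,\ b\text{ retained}}(x_b-x_a)_+^\beta.
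$$

Each factor is log-supermodular in its two variables. We use the Holley–Preston inequality [26]: if two densities satisfy $f(x)g(x')\le f(x\wedge x')g(x\vee x')$, then $g$ stochastically dominates $f$. It shows that $\mathbb Q$ increases with the outer levels. Dilating the outer levels also dilates $\mathbb Q$.

The same description holds for $\sqrt n\,\Xi_n$, with $A_k=0$. By Corollary B2(a), its outer levels satisfy Proposition C1(ii) with overwhelming probability. Any two such outer configurations have retained levels within a factor $1+O(N^{-c})$ of each other. So the corresponding laws $\mathbb Q$ are sandwiched as claimed. Let $\mathbb Q_*$ be the average over the good outer configurations of $\sqrt n\,\Xi_n$. ∎

## Appendix E: Proof of Theorem 1

**Lemma E1.** *The limit (10) exists. Let $K(w)=wK_1+K_2(w)$ be deterministic, holomorphic and $\mathfrak p_k$-valued. Suppose that*

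$$
\|K_1\|=o(k),\qquad\|K_1\|_{\rm HS}/k\to\lambda,\qquad\|K_2(w)\|_{\rm HS}=o(k)\ \text{ locally uniformly}.
$$

*Let $\Sigma_k$ have levels of law $\mathbb Q$ as in Lemma D2, and let $V\in\mathcal U_k$ be Haar and independent. Then, in law and locally uniformly in $w$,*

$$
F_k(w):=\frac{\operatorname{Det}(\Sigma_k-V\cdot K(w))}{\operatorname{Det}\Sigma_k}\ \Longrightarrow\ \mathcal D_\beta(\lambda w).
$$

*Proof.* In this proof $s_a$ denotes the levels. By the sandwich in Lemma D2, their finite-dimensional laws converge to those of $(\sigma_a)$.

For $\sqrt n\,\Xi_n$, Lemma D1(a) gives $\mathbb P(s_j\le x)\le3x/j$ and $\mathbb E\sum_{s_a>x}s_a^{-2}\le C/x$. Take $x=\sqrt j$ and use the sandwich again. For every $\delta>0$,

$$
\lim_{j\to\infty}\limsup_{k\to\infty}\ \mathbb Q\Big(\sum_{a>j}s_a^{-2}>\delta\Big)=0.\tag{E1}
$$

In particular $\sum_a\sigma_a^{-2}<\infty$ almost surely.

Expand in principal minors, or principal Pfaffians, indexed by sets $I$ of levels:

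$$
F_k(w)=\sum_I(-1)^{|I|}\frac{\operatorname{Det}(V\cdot K(w))_{II}}{\prod_{a\in I}s_a}.\tag{E2}
$$

Given the levels, the terms are orthogonal, because they transform by distinct characters of the diagonal torus.

Let $|I|=l$. The vector of all minors (or Pfaffians) of this order has squared norm at most $\|K\|_{\rm HS}^{2l}/l!$. It lies in an irreducible representation of $\mathcal U_k$, of dimension

$$
\frac1{l+1}\binom kl\binom{k+1}l,\qquad\binom kl^2,\qquad\binom k{2l}
$$

for $\beta=1,2,4$ respectively. Each dimension is at least $(k/2l)^{2l}$. Schur orthogonality therefore gives, for $|w|\le r$,

$$
\mathbb E|\operatorname{Det}(V\cdot K(w))_{II}|^2\le C_r^l\,l!.\tag{E3}
$$

Let $e_l$ be the elementary symmetric functions of the $s_a^{-2}$. Given the levels, the part of (E2) with $I\not\subset\{1,\dots,j\}$ has mean square at most

$$
\Big(\sum_{a>j}s_a^{-2}\Big)\sum_{l\ge1}C_r^l\,l!\,e_{l-1}.\tag{E4}
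$$

Suppose $\sum_{a>j_0}s_a^{-2}\le\delta$. Evaluating $\prod_a(1+xs_a^{-2})$ at $x=l/\delta$ gives

$$
e_l\le\big(1+l/(\delta s_1^2)\big)^{j_0}(e\delta/l)^l.
$$

With $\delta=1/(10C_r)$, this and (E1) show that the second factor in (E4) is tight. So (E4) tends to zero in probability as $k\to\infty$ and then $j\to\infty$. Cauchy's formula turns this into uniform control on smaller discs.

It remains to treat a fixed corner of $V\cdot K(w)$. The contribution of $K_2$ has mean square $O(\|K_2\|_{\rm HS}^2/k^2)\to0$. Put $K_1$ in normal form, with levels $\kappa_a$. Finitely many rows of a Haar unitary can be written as $k^{-1/2}$ times independent Gaussian rows, multiplied by a fixed-size matrix tending to the identity.

The corner of $V\cdot K_1$ is thus asymptotic to $k^{-1}\sum_a\kappa_aZ_a$. Here the $Z_a$ are independent copies of $gg^T$, $gg'^T$ or $gg'^T-g'g^T$ for $\beta=1,2,4$, with $g,g'$ independent standard complex Gaussian vectors. Since $\max_a\kappa_a=o(k)$, Lyapunov's central limit theorem gives convergence to $\lambda\Xi$.

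By Fatou's lemma (E3) also holds for $w\Xi$. The same tail bound therefore proves that (10) converges. Letting $k\to\infty$ and then $j\to\infty$ finishes the proof. ∎

**Proof of Theorem 1.** Norms of matrix polynomials in the $X_j$ converge to their free values [27]. Together with Gaussian concentration, this shows that a gapped layer has no zeros near $z$, with overwhelming probability.

Apply Proposition C1 to the bulk layers, with $\gamma=1/100$. Fix one layer and a radius $r$. We have

$$
U_0^{-1}\cdot Y(w)=(V\cdot\Sigma_k)\oplus\Sigma_{\rm outer}+U_0^{-1}\cdot(\mathcal A(w)-\mathcal A(0)).
$$

By (ii) and (iii), the outer block is invertible for $|w|\le k^{1/3}$. The Schur complement onto the inner block is $V\cdot\Sigma_k-K(w)$, where $K$ is $\mathcal F$-measurable and $\|K(w)\|\prec|w|k^{1/2}$.

Cauchy's estimates give $\|K_1\|\prec k^{1/2}$, and $\|K_2(w)\|\prec k^{1/6}$ for bounded $w$. By (iv), $\|K_1\|_{\rm HS}/k\to\sqrt{\pi\rho}$. Lemmas D2 and E1 now apply. After division by a zero-free holomorphic function, $\operatorname{Det}Y(w)$ converges in law to $\mathcal D_\beta(\sqrt{\pi\rho}\,w)$.

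This convergence holds conditionally on the $\mathcal A_\alpha$, in probability, and the limit law is deterministic. Given the $\mathcal A_\alpha$, the matrices $Y$ of different layers are independent. So the limits are jointly independent.

It remains to pass from $Y$ to $Y^\circ$. On $|w|=r$ the function $Y(w)$ is $O(n)$-Lipschitz. Apply Lemma D1(a) on a net of spacing $n^{-7}$. With probability tending to one, $s_1(Y(w))\ge n^{-5}$ on the whole circle. There

$$
\operatorname{Det}Y^\circ(w)/\operatorname{Det}Y(w)=1+O(n^6N^{-1/3})=1+o(1).
$$

Divide both determinants by the same zero-free function as before. By the maximum principle they have the same limit in the disc. Since $\mathcal D_\beta(0)=1$, Hurwitz's theorem gives convergence of the zeros. If $\rho=0$, the limit function is $1$ and has no zeros. The factorisation of (3) supplies the multiplicities $\nu_\alpha$. ∎

## Appendix F: Proof of Theorem 2

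Use a partition of unity to split $f$ into pieces supported in small discs of regular points. On each disc every layer is holomorphic, and is either in the bulk throughout or gapped throughout. Gapped layers contribute nothing, with overwhelming probability.

For a bulk layer put $\ell_y(z)=\log\det(L^*L+y^2)$. Its contribution to the linear statistic is

$$
\frac{\nu_\alpha}{4\pi}\int\Delta f(z)\,\ell_0(z)\,d^2z.
$$

Let $y=N^{-1+\xi}$, with $\xi>0$ small and chosen last. We split $\ell_0=\ell_y-\mathcal R$.

Each determinant in (11) is real analytic in $(z,z')$. It is not identically zero on a product of discs. Indeed, by Lemma A2(a) it vanishes only at an equivalence, and a nonconstant layer is not equivalent to a fixed pencil on an open set. By Weierstrass preparation, on compact sets,

$$
\operatorname{Leb}\{(z,z'):|\mathsf d|\le r\}\le Cr^c.\tag{F1}
$$

*Step 1: the regularised part is Gaussian.* Along the flow with $\theta=iy$, Itô's formula gives

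$$
d\log\det G^{-1}=\operatorname{Tr}(G\,dH)+\tfrac N2\operatorname{tr}\big[m\mathcal S(m)-(\langle G\rangle-m)\mathcal S(\langle G\rangle-m)\big]dt+\mathsf c_t\,dt.
$$

The crossed term $\mathsf c_t$ is a fixed linear combination of entries of matrices $\langle GaG^T\rangle$. Here $G^T$ is the flow resolvent of $\bar L$. By Lemma B1(a), (b) and chirality, the whole drift is deterministic up to $O_\prec(N^{-1}\eta^{-2})$.

So $\ell_y$ is the sum of a deterministic term, an error $O_\prec(N^{-\xi})$, and the martingale $\int_0^1\operatorname{Tr}(G\,dH)$. This martingale is real, by chirality. The error is polynomially bounded and so also tends to zero in $L^1$.

For two pencils, the direct part of the covariation rate of these martingales is the trace of the map $a\mapsto\langle G_1\mathcal S_{12}(a)G_2^*\rangle$. The crossed part is the same with $L_2$ replaced by $\bar L_2$. By Lemma B1(b), the direct part integrates to

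$$
\int_0^1\operatorname{trace}\big[(1-t\mathcal T)^{-1}\mathcal T\big]dt+O_\prec(N^{-\xi})=-\log\det(1-\mathcal T)+O_\prec(N^{-\xi}).
$$

This determinant, evaluated at $iy$, is $\mathsf d+O(y)$. Its modulus is at least $y^C$, since $\|\mathcal T\|\le(1+cy)^{-1}$. By (F1), the logarithm of its modulus converges to $\log|\mathsf d|$ in $L^1(d^2z\,d^2z')$.

Integrate the martingales against $\nu_\alpha\Delta f/4\pi$ and sum over the layers. The result is a continuous martingale whose total quadratic variation converges in probability to (11). The martingale central limit theorem gives the Gaussian limit.

*Step 2: an a priori bound on $\mathcal R$.* We have $\mathcal R=\sum_a\log(1+y^2/s_a(L)^2)$. We use the Carbery–Wright inequality [28]: a nonzero real polynomial $P$ of degree $D$ in Gaussian variables satisfies

$$
\mathbb P(|P|\le r\,\mathbb E|P|)\le CDr^{1/D}.
$$

Applied to $|\det L|^2$, it shows that $\ell_0$, and hence $\mathcal R$, has polynomially bounded centred moments. Events of probability $O(N^{-D})$ for every $D$ are therefore negligible below.

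Apply Proposition C1 to one layer, with arbitrarily small $\gamma$, and condition on everything except $\mathbf g$. Since $\Lambda_j(\mathbf g)$ has rank $O(n)$, $|\det L|^2$ is a polynomial of degree $O(n)$ in $\mathbf g$. By (C4), with overwhelming probability,

$$
|\det L|=|\det L_{22}^\flat|\,|\det Y^\circ(0)|\,e^{O(n\log N)}.
$$

By Lemma D1(a), $s_1(Y^\circ(0))\ge n^{-6}$ with conditional probability at least $1/2$. Carbery–Wright then gives $|\det Y^\circ(0)|\ge e^{-n^3}$ with overwhelming probability. Since $\|Y^\circ\|\lesssim n$, it follows that $s_1(L)\ge e^{-2n^3}$.

As $\gamma$ was arbitrary, $\log_+(1/s_1)\prec1$. With Corollary B2(a) we conclude that $\mathcal R\prec N^\xi$.

*Step 3: $\mathcal R$ decorrelates.* Take two layers at points $z,z'$ for which (C1) holds, and apply Proposition C1 with $\gamma=1/100$. The exponents $c$ below do not depend on $\xi$. With $\hat y=\frac12Ny\operatorname{tr}p$, put

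$$
\tilde{\mathcal R}=\min\Big\{N^{2\xi},\ \sum_{a\le k}\log\big(1+\hat y^2/s_a(Y)^2\big)\Big\}.
$$

The terms of $\mathcal R$ with $a>k$ sum to $O(N^{2\xi}/k)$. So Step 2, Proposition C1(i) and Lemma D1(a) give $\mathcal R=\tilde{\mathcal R}+O(N^{2\xi-c})$ with probability $1-O(N^{-c})$.

The variable $\tilde{\mathcal R}$ is a bounded decreasing function of the inner levels. A dilation by $1\pm N^{-c}$ changes it by $O(N^{2\xi-c})$. By Lemma D2, its conditional expectation given the $\mathcal A_\alpha$ is within $O(N^{2\xi-c})$ of a constant in $L^1$. The two variables $\tilde{\mathcal R}$ are conditionally independent. Hence

$$
\operatorname{Cov}(\mathcal R(z),\mathcal R(z'))=O(N^{4\xi-c}).
$$

By (F1), the pairs violating (C1) have measure $O(N^{-c})$. On them the covariance is $O(N^{4\xi})$, by Step 2. For small $\xi$, the variance of $\int\Delta f\,\mathcal R$ therefore tends to zero. Together with Step 1, this proves Theorem 2. ∎
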